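\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{defin}{Definition}
\def\q{{\bf q}}
\title{\LARGE \bf The Cost of Limited Memory in Weighted Estimation and Control over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gattami and Mitter solve weighted estimation over a graph with a matrix-valued Kalman filter, whose size for a general weight is cubic in the number $n$ of plant states. We determine what is lost by using fewer states. Consider stable plants with nonsingular measurement spectrum, weights of condition number at most $\kappa$, and linear time-invariant estimators whose order $d$ lies between constant multiples of $n$ and $n^3$. On any fixed graph having five nodes of which none reaches another, the worst-case ratio of the best achievable cost to the optimal cost is $\coth^2(\gamma k\theta)$. Here $k=\log_2(d/n)+d/n^2$, $\cosh\theta=(\kappa+1)/(\kappa-1)$, and $\gamma$ lies between two positive constants. The upper bound holds on all graphs. On the graphs just described, $n^2$ states still leave a ratio of order $1+\kappa/\log^2 n$, and cubic order is needed to come within a factor of two once $\kappa\ge n^2$. We also characterize the graphs on which $O(n\log\kappa)$ states always give a factor of two. The same bounds hold for the dual state feedback problem with correlated disturbances.
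\end{abstract}

\begin{IEEEkeywords}
Distributed Estimation, Correlated Disturbances, McMillan Degree, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background}
Partially nested linear quadratic Gaussian teams have linear optimal decisions \cite{radner,hochu}, but linearity does not tell us how much memory these decisions take. Gattami and Mitter \cite{GM} consider $N$ subsystems with $n$ states in total, whose measurements travel along one arrow of a graph per time step. If the squared estimation errors are simply added, one Kalman filter per node is optimal, so $O(n)$ states suffice for fixed $N$. See \cite{shah,lamperski} for the dual control problem. If the errors are coupled by a weight $W$, then \cite{GM} uses a discrete-time version of the team filter of Barta and Sandell \cite{barta}. A general $n\times n$ weight calls for one team member per estimated scalar, and the filter then propagates a matrix with about $n^3$ entries. Kronecker products cause similar growth in \cite{rotkowitz,khargonekar}.

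Small optimal solutions are known for chains \cite{lessardlall,tanaka}, strongly connected graphs \cite{afshari}, and multitrees with restricted coupling \cite{nayyar}. The closest negative result that we know is due to Lessard \cite{lessard}: for two decoupled agents with correlated disturbances, the optimal controller can have a number of states proportional to $n^2$. See also \cite[Sec.~VI]{lamperski} and \cite[Remark~5]{nayyar}. These results concern the exact optimum. They leave open whether most of its states could be discarded at little cost.

\subsection{Contribution}
We work with a fixed graph, stable plants with nonsingular measurement spectrum, and linear time-invariant estimators. Let $\rho(n,d,\kappa)$ be the worst-case factor lost by restricting the order to $d$, when $W$ has condition number at most $\kappa>1$. Put
\begin{equation}\label{k}
k=\log_2\frac dn+\frac d{n^2},\qquad \theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
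\end{equation}
Suppose that the graph has five nodes of which none reaches another. Theorems \ref{upper} and \ref{lower} show that
\begin{equation}\label{law}
\coth^2(c_2k\theta)\le\rho(n,d,\kappa)\le\coth^2(c_1k\theta)
\qquad\text{for } c_2n\le d\le c_1n^3,
\end{equation}
where $c_1,c_2>0$ depend only on $N$. In particular, $\rho=\Theta(1+\kappa/k^2)$. For these graphs and large $n$, this has three consequences.
\begin{itemize}
\item Separate Kalman filters that ignore $W$ lose at most a factor $\kappa$. Spending $n^2$ states improves this guarantee by only a factor $O(\log^2n)$.
\item The order needed to come within a factor of two grows as $n2^{\Theta(\sqrt\kappa)}$ until it reaches $n^2$. It is $\Theta(n^2\sqrt\kappa)$ when $\kappa$ lies between a large multiple of $\log^2n$ and $n^2$, and $\Theta(n^3)$ for larger $\kappa$.
\item If $\kappa/n^2\to\infty$, estimators of order $c_1n^3$ lose an unbounded factor. The cubic size of the filter in \cite{GM} is then necessary even for rough approximation.
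\end{itemize}
Theorems \ref{three} and \ref{thin} cover all graphs. If each strongly connected component is unrelated by paths to at most one other, then $\rho\le\kappa^{c_2n/d}$. Otherwise $\rho\ge c_1\kappa^{1/24}/k^2$ in the range of (\ref{law}), so three nodes and polynomially large $\kappa$ already force cubic order.

Several ideas come from elsewhere. Balancing the convergence of an iteration against the growth of rank is the method of \cite{arad,kressner}. Long chains of quadratic terms are the classical obstruction to beating Chebyshev iteration \cite{nemirovski}. Encoding an operator by its graph and three other subspaces goes back to \cite{gelfand}. Our example combines the last two devices so that the estimator has to reproduce one delay line of the plant many times in series and on many independent channels.

\subsection{Notation}
As in \cite{GM}, $\q$ is the forward shift and $\lambda$ stands for $\q^{-1}$. A rational matrix $F(\lambda)=\sum_{s\ge0}F[s]\lambda^s$ is stable if it has no poles in $|\lambda|\le1$. Its squared norm $\|F\|^2$ is the sum of the squares of all entries of all $F[s]$, and $\deg F$ is its McMillan degree. We write $\mathbf{col}$ for vertical stacking and $M^\dagger=(M^TM)^{-1}M^T$. Throughout, $c_1$ is a sufficiently small and $c_2$ a sufficiently large positive constant. These and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $N$.

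\section{McMillan Degree}
\begin{prp}\label{degree}
The McMillan degree vanishes on constant matrices, is subadditive under products and concatenation, and is unchanged by transposition and inversion. For stable $F$, it equals both the minimal state dimension and the rank of the Hankel matrix $(F[s+s'])_{s\ge1,s'\ge0}$.
\end{prp}
\begin{IEEEproof}
These facts are standard; see \cite{kailath}.
\end{IEEEproof}

\begin{prp}\label{delay}
Let $\Omega=\mathbf{diag}(\lambda^{t_1},\dots,\lambda^{t_r})$, with integers $t_a\ge t\ge1$. Every stable $F$ satisfies
$$\|F-\Omega\|^2\ge r-\frac{\deg F}{t}.$$
\end{prp}
\begin{IEEEproof}
Form the $rt\times rt$ matrix with entry $F_{ab}[t_a-s+s']$ in row $(a,s)$ and column $(b,s')$, for $0\le s,s'<t$. It is a submatrix of the Hankel matrix, so its squared Frobenius distance from the identity is at least $rt-\deg F$. The same construction applied to $\Omega$ gives the identity. Each coefficient is used at most $t$ times, so that squared distance is at most $t\|F-\Omega\|^2$.
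\end{IEEEproof}

\section{Weighted Estimation over Graphs}
Fix a directed graph on $N$ nodes with a loop at every node. Its adjacency matrix has $\mathcal A_{ij}=1$ if there is an arrow from $j$ to $i$. Write $j\preceq i$ if there is a path from $j$ to $i$. Two nodes are \emph{unrelated} if neither reaches the other. The same terms apply to strongly connected components, which we call components.

\begin{defin}
An \emph{instance} consists of a positive definite $n\times n$ weight $W$ and a system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),
\end{equation}
driven by white noise $w(t)\sim\mathcal N(0,I)$. Node $i$ has state $x_i\in\mathbb R^{n_i}$ and measurement $y_i$, with $\sum_in_i=n$. We require that $A_{ij}=0$ whenever $\mathcal A_{ij}=0$, and that $C$ is block diagonal with full row rank. We also require that the eigenvalues of $A$ lie in the open unit disc, and that $C(zI-A)^{-1}B+D$ has full row rank for $|z|=1$.
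\end{defin}

An \emph{estimator} is a stable rational $L$ such that $L_{ij}[s]=0$ whenever $[\mathcal A^s]_{ij}=0$. It produces $\check x(t)=L(\q^{-1})y(t-1)$. Its average cost equals the stationary expectation
$$J(L)=\mathbf E\,(x(t)-\check x(t))^TW(x(t)-\check x(t)).$$
Finding $J^\star=\inf_LJ(L)$ is the problem of \cite[Sec.~VII]{GM}.

The \emph{order} of the estimator is $\deg L$. Any linear time-invariant implementation on the network, delay lines included, has at least that many states. Conversely, each node can compute its estimate from its delayed measurements with $\deg L$ states, because the Hankel matrix of its filter is a submatrix of that of $L$.

\begin{defin}
The \emph{loss} $\rho(n,d,\kappa)$ is the infimum of the numbers $R\ge1$ with the following property. Every instance with $n$ states and a weight of condition number at most $\kappa$ has an estimator with $\deg L\le d$ and $J(L)\le RJ^\star$.
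\end{defin}

\section{Estimators of Low Order}\label{low}
\subsection{Invariant Subspaces}
Take (\ref{sys}) in stationarity and write $x=x(0)$. Let $\mathcal H$ be the Hilbert space spanned by the entries of $w(-1),w(-2),\dots$. Operators on $\mathcal H$ act on vectors entrywise. Define $S$ by
$$Sw(-1)=0,\qquad Sw(-s)=w(-s+1)\quad(s\ge2).$$
Its adjoint is the unit delay. A subspace is called \emph{invariant} if $S$ maps it into itself.

The information of node $i$ is the closed span $\mathcal Y_i$ of the entries of those $y_j(-1-s)$ for which $[\mathcal A^s]_{ij}\ne0$. The delay preserves $\mathcal Y_i$, so $\mathcal Y_i^\perp$ is invariant. Admissible estimates belong to $\mathbf Y=\prod_i\mathcal Y_i^{n_i}$.

\begin{prp}\label{filter}
Suppose that the entries of $\check x\in\mathbf Y$ lie in an invariant subspace of dimension $r$. Then $\check x$ is produced by an estimator of order at most $r+2n$.
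\end{prp}
\begin{IEEEproof}
The spectral density of $y$ is bounded and uniformly positive definite. Hence $\check x=L(\q^{-1})y(-1)$ for a square-summable $L$ with the required zeros.

Stack a basis of the subspace into a vector $\zeta$, and write $S\zeta=A_0\zeta$ and $\check x=C_0\zeta$. The coefficient of $w(-s)$ in $\check x$ is $C_0A_0^{s-1}\mathbf E\{\zeta w(-1)^T\}$. Thus $\check x=V(\q^{-1})w(0)$ with $\deg V\le r$. Moreover $V=LY$, where
$$Y=\lambda\big(\lambda C(I-\lambda A)^{-1}B+D\big)$$
has full row rank and degree at most $2n$. Choose columns of $Y$ forming an invertible rational matrix $Y_0$, and let $V_0$ be the same columns of $V$. Then $L=V_0Y_0^{-1}$ has degree at most $r+2n$. Being rational and square summable, it is stable.
\end{IEEEproof}

Let $\mathcal X$ be the span of the entries of the extended state $(x,y(-1),\dots,y(-N))$. It has dimension at most $(N+1)n$. It is invariant, since $Sx=Ax$ and $Sy(-1)=Cx$. Set
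$$\mathcal Z_i=\mathcal Y_i+\mathcal X,\qquad \mathcal E_i=\mathcal Z_i\cap\mathcal Y_i^\perp,$$
and let $\Pi_i$ be the orthogonal projection onto $\mathcal Z_i$. Shortest paths have length less than $N$, so $\mathcal Z_i$ is the closed span of $\mathcal X$ and all past measurements of the nodes $j\preceq i$. Consequently $\mathcal Z_i$ and $\mathcal E_i$ are invariant, and
\begin{equation}\label{nested}
j\preceq i\ \Longrightarrow\ \mathcal Z_j\subset\mathcal Z_i .
\end{equation}
Also $\dim\mathcal E_i\le\dim\mathcal X$. Finally, define
$$\mathcal V_0=\mathcal X+\sum_i\mathcal E_i,\qquad
\mathcal V_{j+1}=\mathcal V_j+\sum_i\Pi_i\mathcal V_j.$$
Then $\dim\mathcal V_j\le(N+1)^{j+2}n$. None of these spaces depends on $W$.

\begin{prp}\label{growth}
For $j\ge1$, any $n$ elements of $\mathcal V_{j-1}$ lie in an invariant subspace of dimension at most $(N+1)^2n\min\{(N+1)^{j-1},jn\}$.
\end{prp}
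\begin{IEEEproof}
For a polynomial $\chi$, consider
$$\chi(S)\Pi_i-\Pi_i\chi(S)=(I-\Pi_i)\chi(S)-\chi(S)(I-\Pi_i).$$
The left side maps into $\mathcal Z_i$ and the right side into $\mathcal Y_i^\perp$, so both map into $\mathcal E_i$. Taking $\chi(S)=S$ shows by induction that every $\mathcal V_j$ is invariant. This gives the first bound.

Next let $\chi$ be the characteristic polynomial of $S$ on $\mathcal V_0$. Then $\chi(S)\mathcal V_0=0$, and the same identity gives $\chi(S)\mathcal V_{j+1}\subset\mathcal V_j$ by induction. Thus $\chi(S)^j$ annihilates $\mathcal V_{j-1}$. Each of the $n$ elements therefore generates an invariant subspace of dimension at most $j\dim\mathcal V_0$.
\end{IEEEproof}

\subsection{The Upper Bound}
\begin{thm}\label{upper}
On any graph, consider an instance whose weight has condition number at most $\kappa$. It has an optimal estimator of order at most $(N+1)n^3+2n$. For every integer $j\ge1$, it also has an estimator with
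$$J(L)\le\coth^2(j\theta)\,J^\star,\qquad
\deg L\le 2n+(N+1)^2n\min\{(N+1)^{j-1},jn\}.$$
In particular, $\rho(n,d,\kappa)\le\coth^2(c_1k\theta)$ for $d\ge c_2n$.
\end{thm}
\begin{IEEEproof}
Scale $W$ so that its spectrum lies in $[1,\kappa]$, and put $\langle u,v\rangle_W=\mathbf E\,u^TWv$. Let $\mathbf Z=\prod_i\mathcal Z_i^{n_i}$, and let $\Pi$ apply $\Pi_i$ to the entries of node $i$. On $\mathbf Z$, the operator $T=\Pi W$ is self-adjoint, has spectrum in $[1,\kappa]$, and satisfies $\langle u,v\rangle_W=\langle u,Tv\rangle$. The $W$-orthogonal complement of $\mathbf Y$ in $\mathbf Z$ is
\begin{equation}\label{U}
\mathbf U=\mathbf Z\cap W^{-1}\mathbf Y^\perp=T^{-1}\prod_i\mathcal E_i^{n_i}.
\end{equation}
Since $x\in\mathbf Z$, the error $e^\star$ of the best estimate in $\mathbf Y$ belongs to $\mathbf U$.

By (\ref{U}), $\mathbf U$ is invariant and has dimension at most $(N+1)n^2$. The span $\mathcal U$ of all entries of all its elements is therefore invariant, with dimension at most $(N+1)n^3$. More precisely, the entries of $x-e^\star$ lie in the invariant space $\mathcal X+\mathcal U$. Since the entries of $y_i(-1)$ lie in $\mathcal X\cap\mathcal Y_i$, we have $\dim\mathcal E_i\le(N+1)n-1$, and hence $\dim\mathcal U\le(N+1)n^3-n^2$. The span of the entries of $x$ is itself invariant and has dimension at most $n$, so it may replace $\mathcal X$ here. Proposition \ref{filter} gives the first claim, and $J^\star=\|e^\star\|_W^2$.

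Since $\cosh\theta=(\kappa+1)/(\kappa-1)$, the shifted Chebyshev polynomial $p$ of degree $j$ with $p(0)=1$ satisfies $|p|\le1/\cosh j\theta$ on $[1,\kappa]$. Let $u\in\mathbf U$. The vector $u-p(T)u$ is a polynomial of degree $j-1$ in $T$ applied to $Tu$. It therefore lies in $\mathbf V=\mathbf Z\cap\mathcal V_{j-1}^n$. If $Q$ is the $W$-orthogonal projection onto $\mathbf V$, it follows that
\begin{equation}\label{angle}
\|u-Qu\|_W\le\frac{\|u\|_W}{\cosh j\theta},\qquad
\|Qu\|_W\ge\tanh(j\theta)\,\|u\|_W .
\end{equation}
The compression of $Q$ to $\mathbf U$ is thus positive definite. We can choose $u\in\mathbf U$ so that $e=Qu$ has $W$-orthogonal projection $e^\star$ on $\mathbf U$. Then $e-e^\star\in\mathbf Y$, and
$$\|e\|_W^2=\langle u,e\rangle_W=\langle u,e^\star\rangle_W
\le\coth(j\theta)\,\|e\|_W\|e^\star\|_W .$$
So $\check x=x-e$ lies in $\mathbf Y$ and has the claimed cost. Its entries belong to $\mathcal V_{j-1}$, and Propositions \ref{filter} and \ref{growth} bound its order.

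Finally, for $d\ge c_2n$, the largest $j$ whose order bound is at most $d$ is at least a constant times $\max\{\log_2(d/n),d/n^2\}$.
\end{IEEEproof}

\section{A Matching Lower Bound}
\subsection{Least Squares Teams}
Our examples are easiest to describe by transfer matrices. A \emph{least squares team} assigns a polynomial matrix $H_i(\lambda)$ to each node in some set $\mathcal I$. If $i,j\in\mathcal I$ and $j\preceq i$, the rows of $H_j$ must be among those of $H_i$. A \emph{decision} is a family $F$ of stable rational matrices $F_i$, with cost
\begin{equation}\label{ls}
\mathcal J(F)=\|MU-X\|^2,\qquad U=\mathbf{col}(F_iH_i)_{i\in\mathcal I}.
\end{equation}
Here $X$ is polynomial and $M$ is constant with full column rank. The \emph{size} of the team is the total number of rows of $U$ and the $H_i$, plus $\deg X+\sum_i\deg H_i$.

\begin{prp}\label{realize}
Consider a least squares team of size at most $s$ for which $M^TM$ has condition number at most $\kappa$. Suppose that, for some polynomial decision $F^0$,
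$$\max_i\deg F_i\le d\ \Longrightarrow\ \mathcal J(F)\ge R\,\mathcal J(F^0)>0 .$$
Then $\rho(n,d,\kappa)\ge R$ for all $n\ge3Ns$.
\end{prp}
\begin{IEEEproof}
Let $w=(\xi,v_1,\dots,v_N)$ and $\delta>0$. Give each node $i\in\mathcal I$ states $z_i,o_i$ and a measurement $y_i$, with
$$z_i(t)=[M^\dagger X(\q^{-1})]_i\,\xi(t-2),\quad
o_i(t)=\delta H_i(\q^{-1})\xi(t-1),\quad
y_i=\delta^{-1}o_i+\delta v_i .$$
To generate them, add to node $i$ the state of a fixed minimal realization of $\mathbf{col}(\lambda[M^\dagger X]_i,H_i)$, multiplied by $\delta$. This takes at most $2s$ states per node in all, with local nilpotent dynamics.

Give every node at least one further state that is identically zero, bringing the total to $n$. Nodes outside $\mathcal I$ measure such a state plus $\delta v_i$. By coupling these states through $\mathcal A/(2N)$, we can even make $A_{ij}$ nonzero exactly on the arrows, as in \cite{GM}. Weight $z$ by $M^TM$, and all other states by the least eigenvalue of $M^TM$. The result is an instance with condition number at most $\kappa$.

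Put $b=\|(I-MM^\dagger)X\|^2$. Estimating $z_i$ by $F_i^0(\q^{-1})y_i(t-1)$ and all other states by zero gives
$$J^\star\le\mathcal J(F^0)-b+o(1)\qquad(\delta\to0).$$
For any estimator $L$, the part of $\check z_i(t)$ driven by $\xi$ is $F_iH_i\xi(t-2)$. Here $F_i$ is obtained by multiplying $L$ on both sides by constant matrices, because every $H_j$ that reaches node $i$ consists of rows of $H_i$. Hence $\deg L\le d$ implies $J(L)\ge\mathcal J(F)-b\ge R\mathcal J(F^0)-b$.

If $\rho<R'<R$, we get $(R-R')\mathcal J(F^0)+(R'-1)b\le o(1)$, which is impossible.
\end{IEEEproof}

\subsection{A Team of Five Nodes}\label{five}
Fix $\nu>0$ and positive integers $m,h,\tau$ with $m\le\tau$ and $2^h\le\tau$. Let $\epsilon_a$ be the unit row vectors of length $2^h+1$, indexed modulo $2^h+1$. Define $P_0$ and $P_1$ by
$$\epsilon_aP_i=\epsilon_{2a+i},\qquad\text{except that}\quad \epsilon_0P_0=\lambda^\tau\epsilon_0 .$$
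The modulus is odd, so apart from this one delay both are permutation matrices. In particular, both are unitary for $|\lambda|=1$. Five pairwise unrelated nodes are given
$$H_1=[I\ \ 0],\quad H_2=[0\ \ I],\quad H_3=[I\ \ I],\quad
H_4=[P_0\ \ I],\quad H_5=[P_1\ \ I].$$

A \emph{leaf} is a binary word of length $m+h$ that begins with $m$ zeros. Consider the tree of all prefixes of leaves. Let $\pi_v$ be the fraction of leaves that extend $v$, and let $P_v$ be the product of the $P_i$ along $v$, from left to right. If the leaf $v$ is the binary expansion of $a(v)\in\{0,\dots,2^h-1\}$, then
\begin{equation}\label{leaf}
\epsilon_0P_v=\lambda^{t_v}\epsilon_{a(v)},\qquad t_v\ge m\tau .
\end{equation}

For each nonempty $v$, with parent $v^-$ and last letter $i$, the team chooses four rows
$$u^1_v=f^1_vH_1,\qquad u^2_v=f^2_vH_2,\qquad u^3_v=f^3_vH_3,\qquad u^4_v=f^4_vH_{4+i}.$$
At the root, $f^1_\emptyset=\epsilon_0$ and $u^1_\emptyset=\epsilon_0H_1$ are fixed. The cost is
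\begin{equation}\label{tree}
\mathcal J=\sum_{v\ne\emptyset}\pi_v\big(\psi(u^1_{v^-},u^2_v,u^3_v)+\psi(u^1_v,u^2_v,u^4_v)\big),
\end{equation}
where $\psi(a,b,c)=\|a+b-c\|^2+\nu(\|a\|^2+\|b\|^2+\|c\|^2)$.

For small $\nu$, a low cost requires $f^1_v\approx f^1_{v^-}P_i$. The first $m$ levels then reuse the delay $\tau$, and the last $h$ levels spread the result over $2^h$ independent channels.

To put (\ref{tree}) in the form (\ref{ls}), scale each free row by the square root of the total weight of the $\psi$ terms containing it. Each $\psi$ lies between $\nu$ and $3+\nu$ times the sum of the squared norms of its arguments. Hence
\begin{equation}\label{cond}
\nu I\le M^TM\le(3+\nu)I,\qquad \mathcal J\ge\nu\|U\|^2 .
\end{equation}
The matrix $X$ is constant, $U$ has at most $12\tau$ rows, and the $H_i$ have at most $10\tau$ rows and total degree $\tau$. The size is therefore at most $23\tau$.

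\begin{prp}\label{team}
Let $\cosh\phi=1+\nu$ with $\phi>0$, and let $\ell=4(m+h)$. Some polynomial decision $F^0$ has cost $\mathcal J_0=\sinh\phi\tanh\ell\phi$. Every decision with $\deg F_1\le2^{h-1}m\tau$ has
$$\mathcal J\ge\mathcal J_0\Big(1+\frac1{2\sinh^2\ell\phi}\Big).$$
\end{prp}
\begin{IEEEproof}
Put $E(f,g)=\|f-g\|^2+\nu(\|f\|^2+\|g\|^2)$. Separating the two column blocks of the $H_i$ shows that the bracket in (\ref{tree}) equals
$$E(f^1_{v^-},f^3_v)+E(f^3_v,f^2_v)+E(f^2_v,f^4_v)+E(f^4_vP_i,f^1_v).$$
By the definition of $\pi_v$, the cost $\mathcal J$ is the average over the leaves of the sum of these brackets along the path from the root.

Fix a leaf $v$. Multiply each row on its path from the right by the factors of $P_v$ that have not yet been applied to it. This preserves every $E$. The sum along the path becomes
$$\sum_{s=1}^{\ell}E(\zeta_{s-1},\zeta_s),\qquad \zeta_0=\epsilon_0P_v,\quad\zeta_\ell=f^1_v .$$
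With the two ends fixed, this convex sum is least when $\zeta_{s-1}+\zeta_{s+1}=2\cosh\phi\,\zeta_s$, that is, when
$$\zeta_s=\frac{\sinh((\ell-s)\phi)\,\zeta_0+\sinh(s\phi)\,\zeta_\ell}{\sinh\ell\phi}.$$
Its value there is $\langle\zeta_0,\cosh\phi\,\zeta_0-\zeta_1\rangle+\langle\zeta_\ell,\cosh\phi\,\zeta_\ell-\zeta_{\ell-1}\rangle$. Since $\|\zeta_0\|=1$, this equals
\begin{equation}\label{path}
\frac{\sinh\phi}{\sinh\ell\phi}\Big(\cosh(\ell\phi)(1+\|\zeta_\ell\|^2)-2\langle\zeta_0,\zeta_\ell\rangle\Big)
=\mathcal J_0\Big(1+\frac{\|\cosh(\ell\phi)\zeta_\ell-\zeta_0\|^2}{\sinh^2\ell\phi}\Big).
\end{equation}

The value $\mathcal J_0$ is attained by $\zeta_s=b_s\zeta_0$, where $b_s=\cosh((\ell-s)\phi)/\cosh\ell\phi$. This can be arranged on all paths at once. For a word $v$ of length $s$, take
$$(f^3_v,f^2_v,f^4_v)=(b_{4s-3},b_{4s-2},b_{4s-1})\,\epsilon_0P_{v^-},\qquad f^1_v=b_{4s}\,\epsilon_0P_v .$$
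This defines $F^0$.

For a general decision, stack the rows $\cosh(\ell\phi)f^1_v$ of the leaves and keep the columns $a(v)$. The resulting square matrix has degree at most $\deg F_1$. By (\ref{leaf}) and Proposition \ref{delay},
$$\sum_{\text{leaves }v}\|\cosh(\ell\phi)f^1_v-\epsilon_0P_v\|^2\ge2^h-\frac{\deg F_1}{m\tau}\ge2^{h-1}.$$
Averaging (\ref{path}) over the $2^h$ leaves finishes the proof.
\end{IEEEproof}

\subsection{The Lower Bound}
Suppose that $c_2n\le d\le c_1n^3$, which forces $n$ to be large. Let $\tau$ be the largest power of two not exceeding $n/(500N)$, and set
\begin{equation}\label{choice}
h=\min\{\lceil\log_2(2d/\tau)\rceil,\ \log_2\tau\},\qquad m=\lceil2d/\tau^2\rceil .
\end{equation}
We have $\tau\ge2$ and $\tau\le d\le\tau^3/2$. It follows that $h\ge1$ and
\begin{equation}\label{fits}
2^h\le\tau,\qquad m\le\tau,\qquad d\le2^{h-1}m\tau,\qquad m+h=O(k).
\end{equation}

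\begin{thm}\label{lower}
Suppose that the graph has five pairwise unrelated nodes. Then, for all $\kappa>1$ and $c_2n\le d\le c_1n^3$,
$$\rho(n,d,\kappa)\ge\coth^2(c_2k\theta).$$
\end{thm}
\begin{IEEEproof}
Use the team of Section \ref{five} with the parameters (\ref{choice}) and $\nu=3/(\kappa-1)$. By (\ref{cond}), the condition number of $M^TM$ is at most $\kappa$. Propositions \ref{realize} and \ref{team} give
$$\rho\ge1+\frac1{2\sinh^2\ell\phi}\ge\coth^2(2\ell\phi).$$
Since $\cosh2\theta-1\ge4(\cosh\theta-1)=8/(\kappa-1)\ge\nu$, we have $\phi\le2\theta$. Finally, $\ell=O(k)$ by (\ref{fits}).
\end{IEEEproof}

\section{Graphs with Fewer Unrelated Nodes}
Call a graph \emph{thin} if each component is unrelated to at most one other component. The corresponding partial orders, known as semichains, also mark the boundary of tameness in the unitary classification of systems of subspaces \cite{bondarenko}.

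\subsection{Several Objectives for One Filter}
The next result shows that each unrelated component can impose one more objective on the filter of a given node.

\begin{prp}\label{multi}
Let $r\in\{1,2\}$, and suppose that some component is unrelated to $r$ others. Consider
$$\Phi(F)=\sum_{j=0}^r\|M_jFG_j-X_j\|^2 ,$$
where $G_j,X_j$ are polynomial, $M_j$ is constant, and $M_j^TM_j$ is positive definite with condition number at most $\beta$. Let $s$ bound the dimensions of $F$ and $G_j$ and the degrees of $G_j$ and $X_j$. Suppose that $F^0$ is polynomial and that $\Phi(F)\ge R\,\Phi(F^0)>0$ for all stable $F$ with $\deg F\le d$. Then $\rho(n,d,100\beta^3)\ge R$ for $n\ge39Ns$.
\end{prp}
\begin{IEEEproof}
Pick a node $0$ in the first component and nodes $1,\dots,r$ in the others. If $r=2$, number them so that $2\not\preceq1$. Scale $M_j$ and $G_j$ by reciprocal factors so that $Q_j=M_j^TM_j$ has spectrum in $[(2\beta)^j,(2\beta)^j\beta]$. With $Q_{-1}=0$, the matrices $Q_j-Q_{j-1}$ have spectrum in $[1,4\beta^3]$. Let $\Gamma_j$ be their positive square roots.

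Set $H_0=[G_0\ \cdots\ G_r]$ and $X'=[M_0^\dagger X_0\ \cdots\ M_r^\dagger X_r]$. For $j\ge1$, let $H_j=[I\ \ 0]$ select the column blocks $0,\dots,j-1$. With $U_j=F_jH_j$, define
$$\mathcal J=\|\Gamma_0(U_0-X')\|^2+\sum_{j=1}^r\|\Gamma_j(U_0-X'-U_j)\|^2
+\sum_{j=0}^r\|(I-M_jM_j^\dagger)X_j\|^2 .$$
The last sum is a constant, which we represent by a zero row of $M$. This is a least squares team of size at most $13s$.

The best $U_j$ cancels the blocks $0,\dots,j-1$ of $U_0-X'$ and cannot affect the others. Block $i$ is then weighted by $\sum_{j\le i}\Gamma_j^2=Q_i$. Hence the minimum of $\mathcal J$ over $F_1,\dots,F_r$ is $\Phi(F_0)$, and the minimizers are polynomial when $F_0$ is.

The map $(U_0,U_1,\dots,U_r)\mapsto(U_0,U_0-U_1,\dots,U_0-U_r)$ is its own inverse and has squared norm at most $5$. So $M^TM$ has condition number at most $25\cdot4\beta^3$, and Proposition \ref{realize} applies.
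\end{IEEEproof}

\begin{thm}\label{three}
If the graph is not thin, then for all $\kappa>1$ and $c_2n\le d\le c_1n^3$,
$$\rho(n,d,\kappa)\ge c_1\kappa^{1/24}/k^2 .$$
\end{thm}
\begin{IEEEproof}
Choose $\tau,m,h$ as in (\ref{choice}), and define $\mu>0$ by $100\mu^{24}=\kappa$. It suffices to prove $\rho\ge2^{-14}\mu/(m+h)^2$. Since $\rho\ge1$, we may assume that $\mu\ge2^{10}(m+h)^2$.

Take the team of Section \ref{five} with $\nu=32/\mu\le1$, and put $H=\mathbf{col}(H_1,\dots,H_5)$. Its cost is $\mathcal J(F)=\|MFH-X\|^2$ for block diagonal $F$. Now allow all $5\times5$ blocks of $F$ to be nonzero. Let $\Lambda_1,\Lambda_2$ be the diagonal matrices that multiply block row $i$, respectively block column $i$, by $\mu^i$. Define
$$\Phi(F)=\mathcal J(F)+\mu^{-1}\|\Lambda_1F\Lambda_2^{-1}\|^2+\mu^{-1}\|\Lambda_1^{-1}F\Lambda_2\|^2 .$$
The new terms weight diagonal blocks by $2/\mu$ and all other blocks by at least $\mu$.

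Let $\bar F$ be the block diagonal part of $F$. The squared operator norms of $M$ and of $H$ on the unit circle are at most $4$ and $8$. Therefore
$$\mathcal J(\bar F)\le2\mathcal J(F)+64\|F-\bar F\|^2\le2\Phi(F).$$
Also $\nu\|F^0\|^2\le\nu\|F^0H\|^2\le\mathcal J_0$ by (\ref{cond}), so $\Phi(F^0)\le2\mathcal J_0$.

The first diagonal block of $F$ has degree at most $\deg F$. For $\deg F\le d$, Proposition \ref{team} thus gives
$$\frac{\Phi(F)}{\Phi(F^0)}\ge\frac1{8\sinh^2\ell\phi}\ge\frac{\mu}{2^{14}(m+h)^2}.$$
Here we used $\phi^2\le2\nu$, which implies $(\ell\phi)^2\le2^{10}(m+h)^2/\mu\le1$, together with $\sinh^2a\le2a^2$ on $[0,1]$. Apply Proposition \ref{multi} with $r=2$, $\beta=\mu^8$ and $s=12\tau$.
\end{IEEEproof}

\subsection{Thin Graphs}
On thin graphs the loss falls much faster with the order. The proof uses a familiar fact about two projections \cite{halmos}: the square of their difference commutes with both.

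\begin{thm}\label{thin}
Let the graph be thin, $\kappa>1$ and $d\ge c_2n$. Then $\rho(n,d,\kappa)\le\kappa^{c_2n/d}$. If, in addition, two nodes are unrelated and $d\le c_1n^2$, then $\rho(n,d,\kappa)\ge c_1\kappa^{c_1n/d}$.
\end{thm}
\begin{IEEEproof}
Let $a,b$ be unrelated components. Every other component is related to both, and by transitivity it lies below both or above both. The components therefore form totally ordered \emph{levels}, each consisting of one component or one unrelated pair.

List the coordinates from the lowest level up, and scale $W$ to have spectrum in $[1,\kappa]$. Factor
\begin{equation}\label{ldl}
W=\Psi^T\mathbf{diag}(\hat W_1,\hat W_2,\dots)\Psi,
\end{equation}
where $\Psi$ is unit lower block triangular. Then $\hat W_l=W_{ll}-W_{l+}W_{++}^{-1}W_{+l}$, where $+$ denotes the levels above $l$. Its spectrum lies in $[1,\kappa]$. For a level $l=\{a,b\}$, write $\hat W=\hat W_l$ and
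$$\Xi=\hat W_{aa}^{-1}\hat W_{ab}\hat W_{bb}^{-1}\hat W_{ba}.$$
By a singular value decomposition, separate changes of coordinates on $a$ and $b$ turn $\hat W$ into a direct sum of ones and of blocks $\left[\begin{smallmatrix}1&\sigma\\ \sigma&1\end{smallmatrix}\right]$ with $0\le\sigma<1$. So $\Xi$ is diagonalizable, with eigenvalues $\sigma^2$ and possibly $0$. Comparing $\hat W$ on two vectors $(u,v)$ and $(u,-v)$, which have equal length in the original coordinates, gives $(1+\sigma)/(1-\sigma)\le\kappa$.

\emph{Step 1: If each $\Xi$ has at most $r$ distinct eigenvalues, the optimal order is $O(rn)$.}
Let $\mathbf U$ and $\mathcal U$ be as in the proof of Theorem \ref{upper}. It suffices to show that $\dim\mathcal U=O(rn)$.

By (\ref{nested}), $\Pi_i$ depends only on the component of $i$. For a level $\{a,b\}$, put $Z=(\Pi_a-\Pi_b)^2$. It commutes with every $\Pi_i$, and $\Pi_iZ$ equals $0$ on lower levels and $Z$ on higher levels. For $e\in\mathbf U$, the vector $f=Ze$ therefore satisfies $\Pi f=f$ and $\Pi Wf\in\mathcal V_2^n$.

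It follows that $f$ vanishes on the lower levels and that $f_+\equiv-W_{++}^{-1}W_{+l}f_l$ modulo $\mathcal V_2$, entrywise. Substitution gives
$$\hat W_{aa}f_a+\hat W_{ab}\Pi_af_b\equiv0,\qquad
\hat W_{bb}f_b+\hat W_{ba}\Pi_bf_a\equiv0\pmod{\mathcal V_3}.$$
Hence $f_a-\Xi\,\Pi_a\Pi_bf_a\equiv0$ modulo $\mathcal V_4$. Diagonalizing $\Xi$ shows that the entries of $f_a$ lie in
$$\mathcal F=\sum_\eta(I-\eta\,\Pi_a\Pi_b)^{-1}\mathcal V_4,$$
where $\eta$ runs over the distinct eigenvalues of $\Xi$. The inverses exist because $0\le\eta<1$. Thus $Z\mathcal U\subset\mathcal F+\Pi_b\mathcal F+\mathcal V_3$, a space of dimension $O(rn)$.

Let $Q$ be the orthogonal projection onto the common kernel of the operators $Z$. It commutes with every $\Pi_i$, and $Q\Pi_a=Q\Pi_b$ for each pair. The projections $Q\Pi_i$ are then nested, so $Q\mathcal V_j=Q\mathcal V_1$ for all $j\ge1$. By (\ref{angle}), $\mathcal U$ lies in the closure of $\bigcup_j\mathcal V_j$, so $Q\mathcal U\subset Q\mathcal V_1$. Only zero is annihilated by $Q$ and every $Z$. Hence $\dim\mathcal U\le\dim Q\mathcal U+\sum_Z\dim Z\mathcal U=O(rn)$.

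\emph{Step 2: Rounding the weight.}
Let $j\ge1$ and $R=\kappa^{1/j}$. In each $2\times2$ block above, increase the eigenvalue $1-\sigma$ by a factor of at most $R$, so that the ratio of the two eigenvalues belongs to $\{1,R,\dots,R^j\}$. Keeping $\Psi$ in (\ref{ldl}) gives a weight $W'$ with $W\le W'\le RW$.

Each new block has equal diagonal entries, so its normalized off-diagonal entry is determined by that ratio. Every $\Xi$ for $W'$ thus has at most $j+1$ distinct eigenvalues. By Step 1, the optimal estimator for $W'$ has order $O(jn)$. Its cost under $W$ is at most $RJ^\star$. Taking $j$ proportional to $d/n$ proves the upper bound.

\emph{Step 3: The lower bound.}
Choose $\tau$ as before, put $m=\lceil2d/\tau\rceil\le\tau$, and define $\mu>0$ by $100\mu^{6m}=\kappa$. Since $m=O(d/n)$, it suffices to prove $\rho\ge\mu^2/24$. We may assume that $\mu\ge2$. Let $\Lambda=\mathbf{diag}(\mu,\dots,\mu^m)$, let $\mathbf 1$ be the $m\times m$ matrix of ones, and let $\Sigma$ be its lower triangular part, diagonal included. Consider
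$$\Phi(F)=\mu\|\Lambda(F-\lambda^\tau\mathbf 1)\Lambda^{-1}\|^2+\mu^{-1}\|\Lambda^{-1}F\Lambda\|^2 .$$
Entry $(a,b)$ has weight $\mu^{2(a-b)+1}$ in the first term and the reciprocal weight in the second. Therefore $\Phi(\lambda^\tau\Sigma)\le3m/\mu$. As $\Sigma^{-1}$ has operator norm at most $2$, Proposition \ref{delay} gives, for $\deg F\le d$,
$$\Phi(F)\ge\mu\|F-\lambda^\tau\Sigma\|^2\ge\frac\mu4\|\Sigma^{-1}F-\lambda^\tau I\|^2\ge\frac{\mu m}8 .$$
Apply Proposition \ref{multi} with $r=1$, $\beta=\mu^{2m}$ and $s=\tau$.
\end{IEEEproof}

\section{State Feedback with Correlated Disturbances}
Consider the control problem of \cite[Sec.~VIII]{GM},
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\sim\mathcal N(0,W),$$
with stationary cost $\mathbf E\|Cx(t)+Du(t)\|^2$. Assume that $A$ is stable and conforms to the graph, that $B$ is block diagonal with full column rank, and that $C(zI-A)^{-1}B+D$ has full column rank for $|z|=1$. Controllers $u=K(\q^{-1})x$ are rational and stabilizing, with $K_{ij}[s]=0$ whenever $[\mathcal A^s]_{ij}=0$. Define the loss $\rho_c(n,d,\kappa)$ as before, with $\deg K$ as the order and $\kappa$ bounding the condition number of the covariance $W$.

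\begin{thm}
The bounds on $\rho$ in Theorems \ref{upper}--\ref{thin} hold for $\rho_c$ under the same conditions on the graph, after adjusting $c_1$ and $c_2$.
\end{thm}
\begin{IEEEproof}
Write the closed loop as $u(t)=-G(\q^{-1})w(t-1)$. By \cite[Theorems 3 and 4 and Sec.~VIII]{GM}, the map $K\mapsto L=G^T$ is a bijection that preserves the cost and the information constraints. Its target is the estimation problem on the reversed graph with data $(A^T,C^T,B^T,D^T)$ and weight $W$. Since $A$ is stable, $K$ is stabilizing exactly when $G$ is stable.

The identity $x(t)=Ax(t-1)+Bu(t-1)+w(t-1)$ shows that storing $Ax+Bu$ converts a realization of either $K$ or $G$ into one of the other. Hence $|\deg K-\deg L|\le n$. With $\rho$ taken on the reversed graph,
$$\rho(n,d+n,\kappa)\le\rho_c(n,d,\kappa)\le\rho(n,d-n,\kappa).$$
Reversal does not change which nodes are unrelated, and the shifts by $n$ are absorbed by the constants.
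\end{IEEEproof}

\section{Conclusion}
For stable plants with nonsingular measurement spectrum on graphs with five pairwise unrelated nodes, (\ref{law}) gives the worst-case loss of a linear time-invariant estimator of limited order, up to a constant factor in $k$. The passage from separate Kalman filters to the team filter of \cite{GM} has two phases: $k$ grows logarithmically with the order up to about $n^2$ states, and linearly from there to about $n^3$.

The worst case is taken over all plant matrices, and our examples scale some of their entries strongly. Only the conditioning of $W$ is prescribed. For graphs that are not thin but have no five pairwise unrelated nodes, the exponent of $\kappa$ in the loss lies between $1/24$ and $1$, and we have not determined it.

\end{document}
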